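# LOWER BOUNDS ON THE NUMBER OF CRITERIA IN REFORMULATIONS OF CONVEX INTERVAL-VALUED AND MULTIOBJECTIVE SEMI-INFINITE PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jennane, Kalmoun and Lafhim test weak efficiency in a program with $p$ interval-valued objectives by a bicriteria problem that depends on the point being tested. We ask how many criteria are needed to describe the whole weakly efficient set. For every $n\ge2$ and $p\ge1$, we construct a convex program on the unit ball of $\mathbb R^n$ that needs all $2p$, even approximately. Any problem in the same variables with fewer continuous convex, or explicitly quasiconvex, criteria on a closed convex set has Hausdorff error at least $c_np^{-1/(n-1+\gamma)}$, where $\gamma=1/1000$. For convex programs with a compact feasible set in the unit ball, $O(\varepsilon^{-n})$ convex criteria give accuracy $\varepsilon$, and $O(\varepsilon^{-3/2}\log(2/\varepsilon))$ suffice in the plane. With one auxiliary variable, two convex criteria describe the weakly efficient set of such a program exactly.

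**Mathematics Subject Classification.** 90C29, 90C34, 90C25, 52A27.

**Keywords.** Multiobjective semi-infinite programming, interval-valued functions, bicriteria reformulation, objective reduction, Hausdorff approximation.

## 1. INTRODUCTION

A program with $p$ interval-valued objectives, ordered as in Wu [19], has $2p$ real criteria, namely the endpoints of the intervals. Jennane, Kalmoun and Lafhim [11] study such programs under infinitely many constraints by passing to a problem with only two criteria. Their Lemma 3.4 is stated as an equality of the two solution sets. However, the two criteria are built from a reference point, and the proof establishes the equivalence at that point only. For the subsequent discussion of [11], see [6, 7, 12]. The construction preserves convexity, which raises the question whether a better choice of a few convex criteria could describe all weakly efficient solutions at once.

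Reducing the number of criteria is a classical subject. Redundant objectives were studied by Gal and Leberling [8] for linear problems and by Malinowska [15] for convex ones, and Thoai [16] reduced linear problems by means of representative criteria. Approximate reductions, which select or aggregate the given objectives, appear in [1, 13]. Ward [18] and Ehrgott and Nickel [5] described efficiency in convex problems through subproblems whose number of criteria is bounded in terms of the dimension $n$. These subproblems again vary with the point.

Less is known when the new criteria may be chosen freely. The solution set of $q$ smooth strongly convex criteria is a smooth image of a $(q-1)$-simplex [10], so $n+1$ criteria can be necessary within that class. A dimension count cannot give a bound that keeps growing with $p$, and we know of no earlier bound of this kind. The basic example even suggests that large savings are possible. For squared Euclidean distances the solution set is a polytope. It is described by one new convex criterion, and, in the unit ball, approximated within $\varepsilon$ by $O(\varepsilon^{-(n-1)/2})$ of the given ones, by [2] and Carathéodory's theorem.

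We show that for $n\ge 2$ no saving is possible in general. Theorem 4.6 gives programs with smooth strongly convex endpoints whose solution sets cannot be reproduced, or closely approximated, with $2p-1$ continuous explicitly quasiconvex criteria in the same variables. Let $Q_n(\varepsilon)$ be the number of such criteria needed for Hausdorff accuracy $\varepsilon\le 1$, in the worst case over convex programs in the unit ball. We prove
$$c_n\,\varepsilon^{-(n-1)-1/1000}\le Q_n(\varepsilon)\le(3/\varepsilon)^n,\qquad Q_2(\varepsilon)\le C\varepsilon^{-3/2}\log(2/\varepsilon).$$
The lower bound exceeds, by a power of $1/\varepsilon$, the number of $\varepsilon$-balls that cover a smooth compact hypersurface. In the plane, the order of growth lies strictly between $\varepsilon^{-1}$ and $\varepsilon^{-2}$. We do not determine the exact exponent.

Our counting problem resembles the minimal distance problem for point–line pairs, where the exponent $3/2$ occurs in the work of Cohen, Pohoata and Zakharov [4]. The idea of turning a constant gain into a power by self-affine iteration was used for that problem by Logunov and Zakharov [14]. Our proofs do not use their theorems.

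Section 2 contains notation and two lemmas on weak minima, and Section 3 states the problem. The lower bound is proved in Section 4. Section 5 gives the upper bounds and shows that the lower bound disappears if one auxiliary variable is allowed. Section 6 presents an explicit example, and Section 7 concludes.

## 2. PRELIMINARIES

We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball of $\mathbb R^n$, and $r_+=\max\{r,0\}$. The Hausdorff distance is denoted by $d_H$, and distances to the empty set are infinite. The directional derivative of a convex function $g$ at $z$ in the direction $v$ is $g'(z;v)$.

A function $f$ on a convex set is *explicitly quasiconvex* if
$$f((1-t)u+tv)\le\max\{f(u),f(v)\},\qquad 0<t<1,$$
with strict inequality whenever $f(u)\ne f(v)$. Convex functions and differentiable pseudoconvex functions have this property. It implies
$$f(u)<c,\quad f(v)\le c\quad\Longrightarrow\quad f<c\ \text{ on the open segment from $u$ to $v$}.\tag{2.1}$$

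**Definition 2.1.** An *admissible problem with $q$ criteria* consists of a nonempty closed convex set $X\subset\mathbb R^n$ and continuous explicitly quasiconvex functions $f_1,\dots,f_q:X\to\mathbb R$. For a nonempty set $I\subset\{1,\dots,q\}$, put
$$E_I=\{z\in X:\text{ no }z'\in X\text{ satisfies }f_i(z')<f_i(z)\text{ for all }i\in I\}.$$
The set of *weak minima* is $E=E_{\{1,\dots,q\}}$.

Clearly $E_I$ increases with $I$, and $E_{\{i\}}$ is the convex set of minimizers of $f_i$.

**Lemma 2.2.** *In an admissible problem, the following hold.*

(i) *Every point of $E$ belongs to some $E_I$ with $|I|\le n+1$.*

(ii) *Replacing $X$ by its intersection with a closed ball does not change any $E_I$ in the interior of that ball.*

*Proof.* For (i), apply Helly's theorem to the convex sets $\{z'\in X:f_i(z')<f_i(z)\}$. For (ii), observe that if $z'$ improves on $z$ in every criterion of $I$, then by (2.1) so do points arbitrarily close to $z$. □

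The next lemma combines separation with a connectedness argument of the kind used by Warburton [17].

**Lemma 2.3.** *Consider an admissible problem with $X$ compact, and let $z\in E_I$, where $|I|\ge2$. There are a hyperplane and connected sets $C^-,C^+\subset E_I$, one in each of its closed half-spaces, such that each of $C^-,C^+$ contains $z$ and meets $E_{I'}$ for some nonempty $I'\subsetneq I$.*

*Proof.* Fix $i\in I$ and set
$$f=f_i-f_i(z),\qquad g=\max_{j\in I\setminus\{i\}}\,(f_j-f_j(z)).$$
The minimizers of $f$ lie in $E_{\{i\}}$, and those of $g$ lie in $E_{I\setminus\{i\}}$. If $z$ minimizes $f$ or $g$, take $C^\pm=\{z\}$ and any hyperplane through $z$.

Otherwise, $\{f<0\}$ and $\{g<0\}$ are nonempty disjoint convex sets, so a hyperplane separates them. By (2.1), they are dense in $\{f\le0\}$ and $\{g\le0\}$, respectively. The latter two sets therefore lie in opposite closed half-spaces.

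For $r\ge0$, let $Y_r$ be the set of minimizers of $\max\{f,g-r\}$ on $X$. It is a nonempty compact convex subset of $E_I$, and comparison with $z$ gives $Y_r\subset\{f\le0\}$. We have $z\in Y_0$, and $Y_R=E_{\{i\}}$ for large $R$. The set $\{(r,z'):0\le r\le R,\ z'\in Y_r\}$ is compact and projects onto $[0,R]$ with connected fibres, so it is connected. Take $C^-=\bigcup_{0\le r\le R}Y_r$. Exchanging $f$ and $g$ gives $C^+$. □

For closed intervals, $[a^L,a^U]\le_{LU}[b^L,b^U]$ means $a^L\le b^L$ and $a^U\le b^U$, as in the erratum [12]. We write $<_{LU}$ when both inequalities are strict.

## 3. THE PROBLEM AND ITS REFORMULATIONS

We consider the program
$$\min\{(F_1(z),\dots,F_p(z)):z\in\Omega\},\qquad\Omega=\{z\in\mathbb R^n:G_t(z)\le_{LU}A_t,\ \forall t\in T\},\tag{3.1}$$
where $F_k=[F_k^L,F_k^U]$ and $G_t$ are interval-valued functions on $\mathbb R^n$, the $A_t$ are closed intervals, and $T$ is arbitrary. A point $z\in\Omega$ is *weakly efficient* if no $z'\in\Omega$ satisfies $F_k(z')<_{LU}F_k(z)$ for all $k$. Let $W$ be the set of these points.

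**Assumption 3.1.** The functions $F_k^L,F_k^U$ are convex, and $\Omega$ is a nonempty compact convex subset of $\mathbb B$.

Under this assumption, $W$ is the set of weak minima of an admissible problem with the $2p$ endpoints as criteria. The reduction of [11] uses instead
$$f_1^{\bar z}(z)=\max_k\{F_k^L(z)-F_k^L(\bar z)\},\qquad f_2^{\bar z}(z)=\max_k\{F_k^U(z)-F_k^U(\bar z)\},\tag{3.2}$$
where $\bar z$ is a reference point. Put $\psi_{\bar z}=\max\{f_1^{\bar z},f_2^{\bar z}\}$. For a finite set $S\subset W$, let $W(S)$ be the set of weak minima of $(\psi_a)_{a\in S}$ on $\Omega$, with $W(\emptyset)=\emptyset$.

**Lemma 3.2.** *Every $a\in W$ minimizes $\psi_a$ on $\Omega$. Moreover, $S\subset W(S)\subset W(S')\subset W$ for finite sets $S\subset S'\subset W$.*

*Proof.* Weak efficiency of $a$ says that $\psi_a\ge0=\psi_a(a)$ on $\Omega$. This gives the first assertion and the first inclusion. The second inclusion follows from the definition. The last holds because a strict decrease of all endpoints strictly decreases every $\psi_a$. □

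**Definition 3.3.** Let $Q_n(\varepsilon)$ be the least $q$ with the following property: for every $p$ and every program (3.1) satisfying Assumption 3.1, some admissible problem in $\mathbb R^n$ with at most $q$ criteria has $d_H(E,W)\le\varepsilon$.

**Remark 3.4.** The new criteria and the new feasible set need have no relation to the data of (3.1). Some convexity requirement is essential, since otherwise the single criterion $\operatorname{dist}(\cdot,W)$ would do. For $n=1$, the set $W$ is an interval and this criterion is convex. We therefore take $n\ge2$.

## 4. NECESSARY NUMBER OF CRITERIA

We first show that a solution set which ends in a twisted arc forces one criterion to attain its minimum near that arc. We then construct a program with many such arcs.

Write $z=(x,y)\in\mathbb R^{n-1}\times\mathbb R$, and call $y$ the *height* of $z$. Put
$$\chi(y)=\frac1{20n^3}\big(\sin y,\sin2y,\dots,\sin(n-1)y\big),$$
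so that $|\chi|,|\chi'|,|\chi''|\le1/20$. Define an arc and its upper end by
$$\Gamma=\{(\chi(y),y):-1\le y\le-0.6\},\qquad o=(\chi(-0.6),-0.6),$$
and two cylinders by
$$U=\{|x|<1/2,\ -1<y<-1/2\},\qquad V=\{|x|\le1/4,\ -0.9\le y\le-0.55\}.$$

Let $\tau=1/(10n)$. The functions $1,y,\sin y,\dots,\sin(n-1)y$ are linearly independent on every interval. By compactness, there is $\delta=\delta_n\in(0,1/100)$ such that, for every interval $J\subset[-1,0]$ of length $\tau$,
$$\text{no hyperplane passes within $2\delta$ of all the points }(\chi(y),y),\ y\in J.\tag{4.1}$$
Note that $V+\delta\mathbb B\subset U$.

**Lemma 4.1.** *Suppose that the set $E$ of weak minima of an admissible problem satisfies*
$$E\cap V\subset\Gamma+\delta\mathbb B,\qquad E\cap(o+\delta\mathbb B)\ne\emptyset.$$
*Then the set of minimizers of some criterion is nonempty and contained in $V$.*

*Proof.* Replace $X$ by $X\cap2\mathbb B$. By Lemma 2.2(ii), the hypotheses are preserved. The conclusion for the restricted problem implies it for the original one, because sets of minimizers are convex and $V\subset\operatorname{int}2\mathbb B$. Thus we may assume that $X$ is compact.

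Every $(x,y)\in E\cap V$ satisfies $|x-\chi(y)|\le2\delta$ and $y<-0.59$. In particular, $E$ meets the boundary of $V$ only at height $-0.9$.

Let $z\in E\cap V$ have height $y_z\ge-0.8$, and put $V_z=V\cap\{y>y_z-\tau\}$. We claim the following.

(∗) If two connected subsets of $E$ contain $z$ and lie in opposite closed half-spaces of a hyperplane, then one of them is contained in $V_z$.

Indeed, let $C\subset E$ be connected, with $z\in C$ and $C\not\subset V_z$. Then $C$ meets $V$ at every height $t\in(y_z-\tau,y_z)$. Otherwise $C\cap V\cap\{y>t\}$ would be a nonempty proper subset of $C$ that is both open and closed in $C$. If both sets in (∗) left $V_z$, the ball of radius $2\delta$ about $(\chi(t),t)$ would meet both half-spaces for every such $t$. This contradicts (4.1) and proves (∗).

Start with a point of $E\cap(o+\delta\mathbb B)$. It lies in $V$, has height above $-0.61$, and belongs to some $E_I$ with $|I|\le n+1$. If $|I|\ge2$, Lemma 2.3 and (∗) give a point of $E_{I'}\cap V$, with $I'\subsetneq I$, at a loss of less than $\tau$ in height. After at most $n$ steps we reach a point $z\in E_{\{i\}}\cap V$ of height above $-0.71$.

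Let $z'$ be any other minimizer of $f_i$. The segment $[z,z']$ lies in $E$, and it lies in a hyperplane because $n\ge2$. Applying (∗) to two copies of this segment gives $z'\in V$. □

To place many arcs in one solution set, we need the criterion that creates each arc to be monotone near all the others.

**Definition 4.2.** A *beam* is a nonempty compact set of pairs $(z,s)\in\mathbb R^n\times\mathbb R^{n-1}$. Its *base* is its projection onto $\mathbb R^n$. A convex function $g:\mathbb R^n\to\mathbb R$ *descends* on a beam $\Psi$ if
$$\sup_{(z,s)\in\Psi}g'(z;-(s,1))<0.$$
A finite family of beams $(\Psi_i)$ is *separated* if, for each $i$, some convex function $g_i:\mathbb R^n\to[0,\infty)$ vanishes on a neighbourhood of the base of $\Psi_i$ and descends on every $\Psi_j$, $j\ne i$.

The bases of a separated family are disjoint. Since finite convex functions are Lipschitz on bounded sets, we also have the following principle:
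$$\text{if $g$ descends on $\Psi$ and $f$ is finite and convex, then $f+Kg$ descends on $\Psi$ for all large $K$.}\tag{4.2}$$

By a *shear* we mean an affine map
$$M(x,y)=(b+\omega x+Ly\sigma,\ y_0+Ly),\qquad\omega,L>0,\quad b,\sigma\in\mathbb R^{n-1},\quad y_0\in\mathbb R.\tag{4.3}$$
Its linear part sends $(s,1)$ to $L(\sigma+\omega s/L,1)$. Accordingly, $M$ acts on beams by $(z,s)\mapsto(Mz,\sigma+\omega s/L)$. A composition of shears is a shear, and the parameters $\omega$ and $L$ multiply.

Fix $\eta=10^{-250}$, and define the standard beam
$$\Phi_n=\{(x,y,s):|x|\le1,\ -1\le y\le-\eta,\ |x-ys|\le1\}.$$
On this beam, $|ys|\le2$ and $|s|\le2/\eta$.

**Lemma 4.3.**

(i) *The image of a separated family under a shear is separated.*

(ii) *If $(\Psi_i)$ is separated and each $\Psi_i$ contains a separated family $(\Psi_{ij})_j$, then $(\Psi_{ij})_{i,j}$ is separated.*

(iii) *Finitely many translates of $\Phi_n$ in the variable $x$, by vectors at mutual distance at least $10$, form a separated family.*

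*Proof.* For (i), use the functions $g_i\circ M^{-1}$. For (ii), use $g_{ij}+Kg_i$ with $K$ large, and apply (4.2).

For (iii), it suffices to construct the function belonging to the translate by $0$. The function
$$g(x,y)=\frac{(|x|-2)_+^2}{-y}$$
is convex and continuously differentiable on $\{y<0\}$, and it vanishes near the base of $\Phi_n$. On any other translate we have $|x|\ge9$ and $|ys|\le2$. Hence, there,
$$\langle\nabla g(x,y),(s,1)\rangle\ge\frac{(|x|-2)(|x|-6)}{y^2}\ge21.$$
Choose a compact subset of $\{y<0\}$ containing all the bases in its interior. The supremum of the tangent affine functions of $g$ at the points of this set is finite, convex and nonnegative on $\mathbb R^n$, and it agrees with $g$ on that set. □

Translates alone give about $\omega^{-(n-1)}$ beams of width $\omega$ in a bounded region. To obtain more, we stack rows of translates at geometrically decreasing depths and iterate. Throughout, $\gamma=1/1000$ and $w=10^{-253}$.

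**Lemma 4.4.** *Let $\omega=w^k$, where $k\ge1$ is an integer. There are at least $10^{2-n}\omega^{-(n-1+\gamma)}$ shears $M$ of $\mathbb R^n$ such that*

(i) *the beams $M\Phi_n$ form a separated family;*

(ii) *their bases lie in the interior of $2\sqrt n\,\mathbb B$;*

(iii) *each $M^{-1}$ is Lipschitz with constant $4/(\eta\omega)$.*

*Proof.* In the first three steps we take $n=2$.

*Step 1: the rows.* For $j=1,\dots,250$, put $\eta_j=10^{-j}$ and
$$\Psi_j=\{(x,y,s):0.4\le x\le0.6,\ -2\eta_j\le y\le-\eta_j,\ -0.6\le\eta_js\le-0.4\}.$$
On $\Psi_j$ we have $-0.8\le x-ys\le0.2$, so $\Psi_j\subset\Phi_2$. We show that these beams are separated. Consider the affine functions
$$\ell_i(x,y)=0.3-x-\frac y{3\eta_i}.$$
We have $\ell_i\ge1/30$ on the base of $\Psi_i$, and $\ell_i\le-1/30$ on the base of $\Psi_j$ for every $j>i$. On $\Psi_i$, the derivative of $\ell_i$ along $(s,1)$ is at least $(0.4-1/3)/\eta_i>0$.

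Fix $j$ and set
$$g_j=(y+\eta_j/2)_++\sum_{i<j}K_i(\ell_i)_+,\qquad K_i>0.$$
This function vanishes near the base of $\Psi_j$. Near the base of $\Psi_i$ with $i>j$, it equals $y+\eta_j/2$, so it descends on $\Psi_i$. Near the base of $\Psi_i$ with $i<j$, it equals
$$K_i\ell_i+\sum_{i<i'<j}K_{i'}(\ell_{i'})_+.$$
By (4.2), we can choose $K_{j-1},K_{j-2},\dots,K_1$ successively so that $g_j$ descends on all these beams too.

*Step 2: filling the rows.* For $b\in10\mathbb Z$ with $|b|\le1/(25w)$, define
$$M_{j,b}(x,y)=\Big(\frac12+w(b+x)-\frac y{20},\ -\eta_j+\frac{\eta_jy}{10}\Big).$$
On $\Phi_2$, the first coordinate differs from $1/2$ by at most $1/25+w+1/20<0.1$, and the second lies in $[-2\eta_j,-\eta_j]$. The transformed slope $s'$ satisfies
$$|\eta_js'+1/2|=10w|s|\le20w/\eta<0.1.$$
Thus $M_{j,b}\Phi_2\subset\Psi_j$. For fixed $j$, these beams are separated by Lemma 4.3(i) and (iii). The whole family is then separated by Lemma 4.3(ii). It has more than
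$$250\cdot\frac1{125w}=\frac2w\ge w^{-1-\gamma}$$
members, where we used $w^{-\gamma}=10^{0.253}<2$.

*Step 3: iteration.* Consider all compositions $M$ of $k$ of the maps $M_{j,b}$. By induction and Lemma 4.3, the beams $M\Phi_2$ form a separated family inside $\Phi_2$, with at least $\omega^{-1-\gamma}$ members.

Each $M$ has the form (4.3) with $\omega=w^k$. We have $L\ge\omega$, because $\eta_j/10\ge w$. Also $|\sigma|\le2/\eta$, because $\sigma$ is the slope of the image of $(0,-1,0)\in\Phi_2$.

*Step 4: higher dimensions.* Write $x=(x_1,x'')$ with $x''\in\mathbb R^{n-2}$. For a planar map $M$ from Step 3 and a vector $c\in10\mathbb Z^{n-2}$ with $|c|_\infty\le1/\omega$, put
$$M_c(x_1,x'',y)=(b+\omega x_1+Ly\sigma,\ \omega(c+x''),\ y_0+Ly).$$
For fixed $M$, the beams $M_c\Phi_n$ are separated by Lemma 4.3(i) and (iii). Their union projects into $M\Phi_2$ in the coordinates $(x_1,y,s_1)$. The planar functions of Step 3, regarded as independent of $x''$, show that these unions form a separated family as $M$ varies. Now (i) follows from Lemma 4.3(ii).

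There are at least $(10\omega)^{2-n}$ choices of $c$, which gives the required number of maps. Every base point has squared norm at most $2+4(n-2)<4n$, which gives (ii). Finally, the linear part of $M_c^{-1}$ has norm at most
$$\frac{1+|\sigma|}\omega+\frac1L\le\frac4{\eta\omega}.\qquad\square$$

Each arc will be created by a copy of the function
$$h(x,y)=|x-\chi(y)|+\tfrac1{10}(y+0.6)^2.$$

**Lemma 4.5.** *The function $h$ is convex, and $o$ is its unique minimizer. For every $z\in U\setminus\Gamma$, there is $s$ with $|s|\le1/2$ such that $(z,s)\in\Phi_n$ and $h'(z;-(s,1))<0$.*

*Proof.* The function $h$ is the maximum over $|u|\le1$ of $\langle u,x-\chi(y)\rangle+(y+0.6)^2/10$. Each of these functions is convex, since $|\chi''|\le1/5$. The assertion about $o$ is clear.

Let $z=(x,y)\in U\setminus\Gamma$. If $x\ne\chi(y)$, take
$$s=\chi'(y)+\frac{x-\chi(y)}{4|x-\chi(y)|}.$$
Then $h'(z;-(s,1))=-1/4-(y+0.6)/5<0$. If $x=\chi(y)$, then $y>-0.6$, and $s=\chi'(y)$ gives the derivative $-(y+0.6)/5<0$. In both cases $|s|\le1/2$, so $|x-ys|\le1$. □

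We can now prove the main result.

**Theorem 4.6.** *Let $n\ge2$ and $\gamma=1/1000$. There is $c_n>0$ with the following property. For every $p\ge1$, there is a program (3.1) with $\Omega=\mathbb B$ and with $C^\infty$ strongly convex endpoints $F_k^L,F_k^U$ such that*
$$d_H(E,W)\ge c_n\,p^{-1/(n-1+\gamma)}$$
*for the set $E$ of weak minima of every admissible problem in $\mathbb R^n$ with fewer than $2p$ criteria. In particular, the least number of criteria of an admissible problem with $E=W$ is exactly $2p$.*

*Proof.* We work with $\Omega=2\sqrt n\,\mathbb B$ and rescale at the end. Take the least $k\ge1$ for which $\omega=w^k$ satisfies $10^{2-n}\omega^{-(n-1+\gamma)}\ge2p$. Then
$$\omega\ge w\,(2\cdot10^{n-2}p)^{-1/(n-1+\gamma)}.\tag{4.4}$$
Select $2p$ of the maps in Lemma 4.4, say $M_1,\dots,M_{2p}$, together with functions $g_i$ as in Definition 4.2. By (4.2), for large $K$ each of the convex functions
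$$\varphi_i=h\circ M_i^{-1}+Kg_i$$
descends on all the beams $M_j\Phi_n$, $j\ne i$. Let $W_0$ be the set of weak minima of $(\varphi_i)$ on $\Omega$.

The function $\varphi_i$ equals $h\circ M_i^{-1}$ on $M_iU$, and its unique minimizer is $M_io$. Let $z\in U\setminus\Gamma$, and take $s$ from Lemma 4.5. The image of $-(s,1)$ under the linear part of $M_i$ is a direction of strict descent at $M_iz$ for all $2p$ functions. Since $M_iz$ is interior to $\Omega$, it does not belong to $W_0$. Hence
$$W_0\cap M_iU\subset M_i\Gamma,\qquad i=1,\dots,2p.\tag{4.5}$$

Next we form the intervals. Choose $C$ such that $\varphi_{2j-1}\le\varphi_{2j}+C$ on $\Omega$ for $j=1,\dots,p$, and consider
$$\big[\varphi_{2j-1},\ \max\{\varphi_{2j-1},\varphi_{2j}+C\}\big].$$
Convolve all endpoints with one nonnegative smooth mollifier of small support, and add to all of them one small positive multiple of $|z|^2$. This preserves the order of the endpoints and makes them $C^\infty$ and strongly convex. Let $F_1,\dots,F_p$ be the resulting objectives.

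As the perturbation tends to zero, the endpoints converge uniformly on $\Omega$. Every limit of weakly efficient points therefore lies in $W_0$, and the minimizer of the $i$th endpoint tends to $M_io$. Put $\varepsilon=\delta\eta\omega/8$, and fix the perturbation so small that
$$W\subset W_0+\varepsilon\mathbb B,\qquad W\cap(M_io+\varepsilon\mathbb B)\ne\emptyset\quad\text{for all }i.$$

Suppose that an admissible problem has $d_H(E,W)<\varepsilon$. By Lemma 4.4(iii), the set $M_i^{-1}E$ lies in $M_i^{-1}W_0+\delta\mathbb B$ and meets $o+\delta\mathbb B$. Since $V+\delta\mathbb B\subset U$, inclusion (4.5) gives
$$M_i^{-1}E\cap V\subset\Gamma+\delta\mathbb B.$$
Admissibility is invariant under affine changes of variables. By Lemma 4.1, for each $i$ some criterion has a nonempty set of minimizers contained in $M_iV$. The sets $M_iV$ lie in the bases of a separated family, so they are disjoint. There are thus at least $2p$ criteria.

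The estimate now follows from (4.4) and a dilation by $1/(2\sqrt n)$. The ball $\mathbb B$ is described in (3.1) by $G_t(z)=[\langle t,z\rangle-1,\langle t,z\rangle]$ and $A_t=[0,1]$, with $t$ in the unit sphere. Finally, the $2p$ endpoints themselves form an admissible problem with $E=W$. □

## 5. SUFFICIENT NUMBER OF CRITERIA

For the upper bounds we use the functions (3.2) at several reference points. Call a finite set $S\subset W$ *$\varepsilon$-independent* if
$$\operatorname{dist}\big(a,W(S\setminus\{a\})\big)>\varepsilon\qquad\text{for every }a\in S.$$

**Lemma 5.1.** *Let $n=2$ and $0<\varepsilon\le1$, and let Assumption 3.1 hold. Every $\varepsilon$-independent set has at most $C\varepsilon^{-3/2}$ points, where $C$ is an absolute constant.*

*Proof.* Let $S$ be such a set, with $|S|\ge2$. By Lemma 3.2, its points are more than $\varepsilon$ apart.

*Step 1: rays and empty wedges.* Add $K\operatorname{dist}(\cdot,\Omega)$ to each $\psi_c$, $c\in S$, where $K$ exceeds the Lipschitz constants of these functions on $3\mathbb B$. Projection onto $\Omega$ then strictly decreases every $\psi_c$ on $3\mathbb B\setminus\Omega$. In particular, $c$ is a local, hence global, minimizer of $\psi_c$ on $\mathbb R^2$.

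Let $a\in S$. For each $z\in a+\varepsilon\mathbb B$, there is $z'$ with $\psi_c(z')<\psi_c(z)$ for all $c\in S\setminus\{a\}$. The same $z'$ works for all points near $z$. By convexity and a partition of unity, we can choose $z'$ to depend continuously on $z$. Put $v_a(z)=z-z'$. Every $\psi_c$, $c\ne a$, is strictly increasing along the ray
$$\{z+tv_a(z):t\ge0\},$$
which we call an *$a$-ray*. No $a$-ray contains a point of $S\setminus\{a\}$.

Suppose that an $a$-ray and a $b$-ray, with directions $v$ and $v'$, meet at a point $P$ different from both starting points. We allow $a=b$. Then
$$(P+\mathbb R_+v+\mathbb R_+v')\cap(S\setminus\{a,b\})=\emptyset.\tag{5.1}$$
Indeed, if $c$ belonged to this intersection, then $P$ would be a convex combination of $c$ and the two starting points. But $\psi_c$ is strictly smaller at each of these three points than at $P$.

*Step 2: crossed points.* After a rotation, there is $S'\subset S$ with $|S'|\ge|S|/4$ such that, for each $a=(x_a,y_a)\in S'$, the vector $v_a(a)$ is a positive multiple of $(s_a,1)$, with $|s_a|\le1$. Call the $a$-ray starting at $a$ its *central ray*. By the slope of a direction $(s,1)$ we mean $s$. For distinct $a,c\in S'$ with $y_c\ge y_a$, put
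$$H_{ac}=y_c-y_a,\qquad D_{ac}=x_c-x_a-s_aH_{ac}.$$
Let $\rho=\sqrt\varepsilon$. Define $L_a$ as the minimum of $\rho$ and of all the numbers $H_{ac}$ for which $|D_{ac}|\le\varepsilon/4$. Since $\varepsilon<|c-a|\le|D_{ac}|+\sqrt2H_{ac}$, we have $\varepsilon/2\le L_a\le\rho$.

Call $a$ *crossed* if its central ray meets another upward ray, which is either an $a$-ray or a central ray, in such a way that

- the meeting point is above both starting points and has height at most $y_a+2L_a$;
- the two slopes differ by at least $\varepsilon/(8L_a)$.

In this case the wedge in (5.1) contains no point of $S$ at all, because the points to which the two rays belong are below its vertex.

We claim that $a$ is crossed whenever $L_a<\rho$. Take $c$ with $H_{ac}=L_a$ and $|D_{ac}|\le\varepsilon/4$. We have $D_{ac}\ne0$, and by symmetry we may suppose $D_{ac}>0$. Let $z_r=a+(r,0)$ for $0\le r\le\varepsilon/2$. Let $\alpha(r)$ be the continuous polar angle of $v_a(z_r)$ with $\alpha(0)\in(0,\pi)$, and let $\beta(r)\in(0,\pi)$ be the polar angle of $c-z_r$.

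We have $\alpha(0)>\beta(0)$. Since no $a$-ray contains $c$, it follows that $\alpha(\varepsilon/2)>\beta(\varepsilon/2)$. The slope of $c-z_{\varepsilon/2}$ is at most $s_a-\varepsilon/(4L_a)$. Hence, for some $r\in(0,\varepsilon/2]$, the vector $v_a(z_r)$ points upward with slope exactly $s_a-\varepsilon/(4L_a)$. Its ray meets the central ray at height $y_a+4L_ar/\varepsilon\le y_a+2L_a$. This proves the claim.

*Step 3: counting points that are not crossed.* These points have $L_a=\rho$. Cover $\mathbb B$ by $O(1/\rho)$ bands of the form $y_1-\rho\le y<y_1$. Let $a,c$ be two such points in one band, with $y_a\le y_c$. Their central rays are more than $\varepsilon/4$ apart at height $y_c$.

If the rays were at most $\varepsilon/8$ apart at height $y_1$, their slopes would differ by at least $\varepsilon/(8\rho)$. They would also meet above $y_c$, at a height at most $2y_1-y_c\le y_a+2\rho$. Then $a$ would be crossed. Thus the rays reach height $y_1$ at abscissae in $[-2,2]$ that are more than $\varepsilon/8$ apart. The total number of points that are not crossed is $O(1/(\rho\varepsilon))$.

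*Step 4: counting crossed points.* Fix $L=2^k\varepsilon/2\le\rho$, with $k\ge0$ an integer, and put $\theta=\varepsilon/(64L)$. Consider the crossed points with $L\le L_a<2L$ for which the second ray has the larger slope; the other case is symmetric. For such $a$, the empty wedge excludes every $c$ with
$$0\le D_{ac}\le4\theta(H_{ac}-4L).\tag{5.2}$$

Assign to $a$ a number $\sigma\in\theta\mathbb Z$ with $\theta\le\sigma-s_a\le2\theta$. There are $O(L/\varepsilon)$ possible values, and $|\sigma|\le2$. For each value, group the points according to a partition of the range $[-3,3]$ of $x_a-\sigma y_a$ into $O(1/\varepsilon)$ intervals of length at most $\varepsilon/100$. Two points $a,c$ of one group, with $y_c\ge y_a$, satisfy
$$\theta H_{ac}-\varepsilon/100\le D_{ac}\le2\theta H_{ac}+\varepsilon/100.$$
If $H_{ac}<L$, this contradicts the definition of $L_a$. If $H_{ac}\ge10L$, it implies (5.2). Thus all height differences in a group lie in $[L,10L)$, and the group has at most ten points.

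This gives $O(L/\varepsilon^2)$ crossed points for each $L$, and $O(\rho/\varepsilon^2)$ after summing over $L$. Together with Step 3,
$$|S|=O\Big(\frac1{\rho\varepsilon}+\frac\rho{\varepsilon^2}\Big)=O(\varepsilon^{-3/2}).\qquad\square$$

To pass from independent sets to approximating sets, we use the sampling argument of Clarkson [3], in the form given by Gärtner and Welzl [9].

**Theorem 5.2.** *Let Assumption 3.1 hold, and let $0<\varepsilon\le1$. There is a set $S\subset W$ with $d_H(W(S),W)\le\varepsilon$ and $|S|\le(3/\varepsilon)^n$. If $n=2$, one can take $|S|\le C\varepsilon^{-3/2}\log(2/\varepsilon)$, where $C$ is an absolute constant.*

*Proof.* A maximal $\varepsilon$-separated subset $N$ of $W$ has at most $(3/\varepsilon)^n$ points, by comparison of volumes. By Lemma 3.2, $S=N$ proves the first assertion.

Let $n=2$, and let $m=O(\varepsilon^{-3/2})$ be a positive integer bounding the size of $\varepsilon$-independent sets. In any finite set $S^+\subset W$, at most $m$ points $a$ satisfy $\operatorname{dist}(a,W(S^+\setminus\{a\}))>\varepsilon$. Indeed, by Lemma 3.2 these points form an $\varepsilon$-independent set.

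Let $R\subset N$ have more than $2m$ points. Choose uniformly a set $S\subset R$ of size $2m$, and then a point $a\in R\setminus S$. Given $S^+=S\cup\{a\}$, the point $a$ is uniformly distributed in $S^+$. Hence
$$\Pr\big(\operatorname{dist}(a,W(S))>\varepsilon\big)\le\frac m{2m+1}<\frac12.$$
Some choice of $S$ therefore leaves at most half the points of $R$ farther than $\varepsilon$ from $W(S)$.

Start with $R=N$ and repeat this step on the points that are left. When at most $2m$ points remain, select them all. The union $S$ of the selected sets has at most $2m(1+\log_2|N|)$ points, and Lemma 3.2 gives $d_H(W(S),W)\le2\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/2$ completes the proof. □

**Corollary 5.3.** *For each $n\ge2$ there is $c_n'>0$ such that, for $0<\varepsilon\le1$,*
$$c_n'\,\varepsilon^{-(n-1+\gamma)}\le Q_n(\varepsilon)\le(3/\varepsilon)^n,\qquad Q_2(\varepsilon)\le C\varepsilon^{-3/2}\log(2/\varepsilon).$$

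*Proof.* The upper bounds follow from Theorem 5.2. For the lower bound, apply Theorem 4.6 with $p=\lfloor(c_n/(2\varepsilon))^{n-1+\gamma}\rfloor$ if this number is positive, and use $Q_n(\varepsilon)\ge1$ otherwise. □

The restriction to the original variables cannot be dropped from Theorem 4.6.

**Theorem 5.4.** *Under Assumption 3.1, there are two convex Lipschitz functions on $\mathbb R^n\times\mathbb R$ whose set of weak minima is compact and has projection $W$ on $\mathbb R^n$.*

*Proof.* Recall that the weak minima of a convex problem are exactly the minimizers of the convex combinations of its criteria. Let $\lambda$ be a continuous map of $[0,1]$ onto the unit simplex of $\mathbb R^{2p}$, that is, a Peano curve. Let $Y(t)$ be the set of minimizers on $\Omega$ of the combination of the endpoints with weights $\lambda(t)$. Each $Y(t)$ is nonempty and convex. The set
$$\Sigma=\{(z,t):0\le t\le1,\ z\in Y(t)\}$$
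is compact and has projection $W$.

Let $\Lambda$ be the supremum of all affine functions $\xi$ on $\mathbb R^n\times\mathbb R$ such that $|\nabla\xi|\le2$ and $\xi(z,u)\le u^2/2$ on $\Sigma$. It is finite, convex and Lipschitz. Fix $t\in[0,1]$. The functions $ru-r^2/2$, $|r|\le2$, occur in the supremum. Taking $r=t$, and then $r$ close to $t$, we obtain
$$\Lambda(z,u)-tu\ge-t^2/2,$$
with strict inequality if $u\ne t$. Equality holds on $Y(t)\times\{t\}$.

Let $z_0\notin Y(t)$. Choose an affine function $\ell$ that is positive at $z_0$ and negative on $Y(t)$. By compactness of $\Sigma$, it is negative on $Y(u)$ for all $u$ near $t$. Hence $\kappa\ell(z)\le(u-t)^2/2$ on $\Sigma$ for small $\kappa>0$. For such small $\kappa$, the function $tu-t^2/2+\kappa\ell(z)$ occurs in the supremum, and so $\Lambda(z_0,t)>t^2/2$.

The minimizers of $\Lambda-tu$ are therefore exactly $Y(t)\times\{t\}$. It follows that the weak minima of the pair $(\Lambda,\Lambda-u)$ form the set $\Sigma$. □

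**Remark 5.5.** Theorems 5.2 and 5.4 are existence results. Their criteria are built from solutions of (3.1), so they do not provide a method for solving it.

## 6. EXAMPLE

We give an explicit nonsmooth program with $n=p=2$ that needs four criteria. Put
$$\varphi(x,y)=\Big|x-\frac{\sin y}{160}\Big|+\frac{(y+0.6)^2}{10}+2(|x|+y-1)_+,\qquad\varphi_i(x,y)=\varphi(x-4i,y),$$
for $i=0,1,2,3$. Take
$$F_1=[\varphi_0,\varphi_1+12],\qquad F_2=[\varphi_2,\varphi_3+12].$$
These are intervals because $\varphi$ is $3$-Lipschitz in $x$. The constraints
$$[x\cos t+y\sin t-1,\ x\cos t+y\sin t]\le_{LU}[19,20],\qquad t\in[0,2\pi],$$
define the disc of radius $20$.

On $U+(4i,0)$, the function $\varphi_i$ is a translate of $h$. Let $j\ne i$ and $|s|\le1/2$. At a point of the same set, the derivative along $-(s,1)$ of the last term of $\varphi_j$ is at most $-1$, while that of its other two terms together is less than $1$. By Lemma 4.5,
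$$W\cap(U+(4i,0))\subset\Gamma+(4i,0).$$
Also $o+(4i,0)\in W$, since this point minimizes $\varphi_i$.

Lemma 4.1 now shows that every admissible problem with $d_H(E,W)<\delta_2$ has at least four criteria. In particular, for no reference point $\bar z$ does the bicriteria problem (3.2) have $W$ as its set of weak minima. Lemma 3.4 of [11] must therefore be read as a statement about the reference point alone.

## 7. CONCLUSIONS

Two convex criteria test the weak efficiency of one point of a convex interval-valued program. For $n\ge2$, describing all weakly efficient points in the same variables can require all $2p$ criteria, even if arbitrary continuous explicitly quasiconvex functions are allowed. On compact convex feasible sets, one auxiliary variable brings the number back to two.

For approximation within $\varepsilon$, the worst-case number of criteria grows faster than $\varepsilon^{-(n-1)}$ by a fixed power. The constants in our construction are very small and have not been optimized, and the examples are not uniformly well conditioned. It remains open to determine the exponent in the plane, which our bounds place between $1.001$ and $3/2$, and to decide whether it is smaller than $n$ when $n\ge3$.
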